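# Lower Bounds on the Number of Smooth Branches for Karush–Kuhn–Tucker Conditions in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haeser and Ramos identified the weakest constraint qualification under which local weak Pareto points of smooth problems with $r$ objectives are weak Karush–Kuhn–Tucker points. We study how simple a degenerate feasible set can be when this condition holds. Suppose that the feasible set is locally covered by $N$ smooth manifolds of dimension at most $k$, while the linearized cone has dimension $d>k$. Then the condition forces $r\le k$, and the least possible $N$ lies between $\Theta/6$ and $\Theta+1$, where $\Theta=r(d-r)/(k-r+1)$. For $k=r$, with $r$ fixed, the least possible $N$ is $rd-O(\log d)$. The last estimate rests on a Borsuk–Ulam theorem for orthonormal frames, which we prove using Brown–Peterson homology.

**Keywords** Multiobjective optimization · Constraint qualifications · Disjunctive constraints · Real Grassmannians · Borsuk–Ulam theorem

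**Mathematics Subject Classification** 90C29 · 90C46 · 55M20

## 1 Introduction

A constraint qualification (CQ) is a property of the constraints which guarantees that optimal points satisfy the Karush–Kuhn–Tucker (KKT) conditions. With one objective, the weakest such property is Guignard's CQ [1,2]. With several objectives it no longer suffices, although the stronger CQ of Abadie does [3,4]. Haeser and Ramos [5] explained this gap through a multiobjective normal cone. For each $r$ they found the weakest CQ for weak KKT conditions in problems with $r$ objectives, which we call $\mathrm{CQ}_r$. Stein and Volk [6] extended the approach to other notions of optimality.

Being necessary and sufficient, $\mathrm{CQ}_r$ cannot be weakened. It remains to understand on which feasible sets it holds when Abadie's CQ fails. Natural candidates are finite unions of smooth branches, as produced by complementarity, switching and cardinality constraints.

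If the branches have dimension $k$ and the linearized cone has dimension $d>k$, then Abadie's CQ is impossible. Guignard's CQ can still hold with only $\lceil d/k\rceil$ branches. The two coordinate axes of the plane are such a set, and they violate $\mathrm{CQ}_2$ [5, Example 4.1]. On the other hand, the set of vectors in $\mathbb R^d$ with at most $r$ nonzero entries satisfies $\mathrm{CQ}_r$ at the origin, using $\binom dr$ branches.

We estimate the least number $\beta(d,k,r)$ of branches compatible with $\mathrm{CQ}_r$, over all continuously differentiable constraint systems. No number suffices when $r>k$. For $1\le r\le k<d$ we prove

$$
\max\Big\{\frac{\Theta}{6},\ \frac{rd}{k}\Big\}\le \beta(d,k,r)\le\lfloor\Theta\rfloor+1,
\qquad \Theta:=\frac{r(d-r)}{k-r+1}. \tag{1}
$$

Our main result concerns the thinnest admissible branches, $k=r$. It determines the leading term for every fixed $r$:

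$$
rd-10\,r^3\,2^r\lceil\log_2 d\rceil<\beta(d,r,r)\le r(d-r)+1. \tag{2}
$$

On such sets, $r$ objectives therefore require asymptotically $r^2$ times as many branches as one objective.

We reduce the problem to one about families of real subspaces, known in computer science as lossless rank extractors or condensers [7,8]. The upper bounds then come from a known Wronskian construction [9,10]. Over the complex numbers, Schubert calculus shows that this construction is optimal. Over the real numbers it is not always optimal (Example 4.1), and the difficulty lies in the lower bounds.

The classical tool for real lower bounds is the cup product in Grassmannians [11–13]. For (1), we combine a linear algebra argument with Pontryagin classes, in the spirit of the real Schubert calculus of [14]. These methods do not give the leading constant in (2). For large $r$, products in mod 2 cohomology reach at most about half of it (Remark 4.1).

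For $r=2$, an estimate of the form (2) follows from Davis's nonimmersion theorem [16]. We have not found such an estimate in the literature for any $r\ge3$. Our proof follows Astey [15] and Davis [16] in using Euler classes in Brown–Peterson theory, which Davis has also applied to products of several projective spaces [17]. Its main external input is the solution of the Conner–Floyd conjecture [18–20].

Section 2 collects the definitions and the cited results. Section 3 reduces $\mathrm{CQ}_r$ to a property of subspaces. Section 4 proves (1) and (2), and Sect. 5 states what remains open.

## 2 Preliminaries and Basic Assumptions

Inequalities between vectors are componentwise. We write $e_i$ for the coordinate vectors, $\mathbf 1:=(1,\dots,1)$, and $|a|:=a_1+\dots+a_r$ for $a\in\mathbb Z^r$. We consider the problem

$$
\text{minimize } f(x)=(f_1(x),\dots,f_r(x))\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le0\},
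$$

where $f,g,h$ are $C^1$ mappings with finitely many components.

A point $\bar x\in\Omega$ is a *local weak Pareto point* if no feasible $x$ near $\bar x$ satisfies $f(x)<f(\bar x)$. It is a *weak KKT point* if

$$
\nabla f(\bar x)^T\theta+\nabla h(\bar x)^T\lambda+\nabla g(\bar x)^T\mu=0
$$

for some $\lambda$, some $0\ne\theta\ge0$, and some $\mu\ge0$ with $\langle\mu,g(\bar x)\rangle=0$.

Let $T$ be the Bouligand tangent cone to $\Omega$ at $\bar x$. It is contained in the linearized cone

$$
L:=\{u:\nabla h(\bar x)u=0,\ \langle\nabla g_j(\bar x),u\rangle\le0\text{ whenever }g_j(\bar x)=0\}.
$$

Abadie's CQ is the equality $T=L$. Throughout, $E:=\operatorname{span}L$ and $d:=\dim E$.

**Definition 2.1** The condition $\mathrm{CQ}_r$ holds at $\bar x$ if, for every $V\in\mathbb R^{n\times r}$, the system $V^Tu>0$ has a solution in $T$ whenever it has a solution in $L$.

By [5, Theorem 3.1], the matrices for which there is no solution in $T$ form the regular $r$-multiobjective normal cone. Thus Definition 2.1 is inclusion (13) of [5]. Repeating a column shows that $\mathrm{CQ}_{r+1}$ implies $\mathrm{CQ}_r$, and $\mathrm{CQ}_1$ is Guignard's CQ.

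**Lemma 2.1** ([5, Theorem 4.1]) *The condition $\mathrm{CQ}_r$ holds at $\bar x$ if and only if $\bar x$ is a weak KKT point for every $C^1$ mapping $f:\mathbb R^n\to\mathbb R^r$ for which it is a local weak Pareto point.*

We also need two results from topology. Let $G(r,d)$ be the Grassmannian of $r$-dimensional subspaces of $\mathbb R^d$. Let $\tau$ be its tautological bundle, and let $\bar p_j$ be the $j$th rational Pontryagin class of $\tau^\perp$.

**Lemma 2.2** ([21]; see also [14]) *Set $a=\lfloor r/2\rfloor$ and $b=\lfloor(d-r)/2\rfloor$. The subalgebra of $H^*(G(r,d);\mathbb Q)$ generated by $\bar p_1,\dots,\bar p_b$ is isomorphic to the rational cohomology of the Grassmannian of complex $a$-planes in $\mathbb C^{a+b}$. The isomorphism sends $\bar p_j$ to the special Schubert class $\sigma_j$.*

The second result is used only in Sect. 4.3. We first recall the standard setting; see [23,24]. Brown–Peterson theory at the prime 2 has coefficient ring $BP_*=\mathbb Z_{(2)}[v_1,v_2,\dots]$. Set $I_r:=(2,v_1,\dots,v_{r-1})$.

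Complex vector bundles have natural Euler classes in $BP$-cohomology. These multiply under direct sums, and they vanish for bundles with a nowhere zero section. For line bundles,

$$
e(\Lambda\otimes\Lambda')=F\big(e(\Lambda),e(\Lambda')\big),
$$

where $F\in BP_*[[s,t]]$ is a formal group law. In particular, $F(s,t)\equiv s+t$ modulo $st$. The coefficient of $t^{2^r}$ in $[2](t):=F(t,t)$, which we denote by $c$, satisfies $c\equiv v_r$ modulo $I_r$.

Let $X=(\mathbb{RP}^\infty)^r$. Let $\Lambda_i$ be the complexified tautological line bundle of the $i$th factor, and set $y_i:=e(\Lambda_i)$. For $a\in\mathbb Z^r$ with $a\ge\mathbf 1$, the manifold

$$
P_a:=\mathbb{RP}^{2a_1-1}\times\dots\times\mathbb{RP}^{2a_r-1}\subset X
$$

has stable tangent bundle $\bigoplus_i a_i\Lambda_i$. It therefore defines a class $z_a\in BP_*(X)$. Set $z_a:=0$ if some $a_i\le0$.

The last complex coordinate of the $i$th factor is a section of $\Lambda_i$ over $P_a$. It is transverse to zero, and its zero set is $P_{a-e_i}$. Writing cap products as products, we obtain

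$$
y_i\,z_a=z_{a-e_i}. \tag{3}
$$

**Lemma 2.3** (Conner–Floyd conjecture; see [18], and [19,20] for the prime 2) *The annihilator of $z_{\mathbf 1}$ in $BP_*$ is $I_r$. In particular, $2z_{\mathbf 1}=0$, and $c^\nu z_{\mathbf 1}\ne0$ for every integer $\nu\ge0$.*

## 3 Branches and Spanning Families

In this section we express the number of branches required by $\mathrm{CQ}_r$ in terms of linear algebra.

**Definition 3.1** Embedded $C^1$ submanifolds $\mathcal M_1,\dots,\mathcal M_N$ through $\bar x$ are *branches covering $\Omega$ at $\bar x$* if their union contains all feasible points near $\bar x$.

For $1\le k<d$, let $\beta(d,k,r)$ be the least $N$ such that some constraint system has a feasible point at which $\mathrm{CQ}_r$ holds, $\dim E=d$, and $\Omega$ is covered by $N$ branches of dimension at most $k$.

Only containment is required, so the pieces of $\Omega$ may have boundaries and corners. The ambient dimension and the number of constraints are unrestricted.

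**Definition 3.2** Let $1\le r\le d$. Subspaces $S_1,\dots,S_N$ of a $d$-dimensional Euclidean space $E$ form an *$r$-spanning family* if every linear surjection $A:E\to\mathbb R^r$ maps at least one $S_i$ onto $\mathbb R^r$.

Taking $W$ to be the range of $A^T$ gives an equivalent formulation:

$$
\text{for every $r$-dimensional subspace }W\subset E\text{ there is an }i\text{ with }W\cap S_i^\perp=\{0\}. \tag{4}
$$

Here orthogonal complements are taken in $E$.

**Theorem 3.1** *Let $1\le r\le d$.*

(a) *Suppose that $\mathrm{CQ}_r$ holds at $\bar x$ and that the branches $\mathcal M_1,\dots,\mathcal M_N$ cover $\Omega$ there. Then the subspaces $S_i:=E\cap T_{\bar x}\mathcal M_i$ form an $r$-spanning family in $E$.*

(b) *Let $S_1,\dots,S_N$ be an $r$-spanning family of proper subspaces of $\mathbb R^d$. Then $\Omega=\bigcup_iS_i$ is defined by polynomial equations for which $L=\mathbb R^d$ and $\mathrm{CQ}_r$ holds at the origin. Moreover, Abadie's CQ holds at every point that belongs to only one $S_i$.*

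*Proof* (a) A sequence in a finite union has a subsequence in one of its members. Together with $T\subset L$, this gives $T\subset\bigcup_iS_i$.

Suppose that $A:E\to\mathbb R^r$ is onto and that every $AS_i$ is a proper subspace. Then $Z:=\bigcup_iAS_i$ is a closed cone with empty interior. The convex cone $AL$ spans $\mathbb R^r$, so it has nonempty interior. Hence there is a $u\in L$ with $w:=Au\notin Z$.

In the hyperplane $w+w^\perp$, choose an $(r-1)$-simplex with barycenter $w$ that is small enough to miss $Z$. Its vertices are the columns of an invertible matrix $C$. We have $C^{-1}w>0$. Any $w'$ with $C^{-1}w'>0$ is a positive multiple of a point of the simplex, so it lies outside $Z$.

Extend $C^{-1}A$ to a linear map $V^T$ on $\mathbb R^n$. The system $V^Tu>0$ has a solution in $L$ and none in $T$. This contradicts $\mathrm{CQ}_r$.

(b) By (4), a single proper subspace is not an $r$-spanning family, so $N\ge2$. Impose all the equations

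$$
\langle b_1,x\rangle\cdots\langle b_N,x\rangle=0,
$$

where each $b_i$ ranges over a basis of $S_i^\perp$. Their solution set is $\Omega$, and their gradients vanish at the origin. Thus $L=\mathbb R^d$ and $T=\Omega$ there.

For any $V\in\mathbb R^{d\times r}$, the kernel of $V^T$ contains a subspace $K$ of codimension $r$. By assumption, $S_i+K=\mathbb R^d$ for some $i$. Hence $V^TS_i=V^T\mathbb R^d$, which proves $\mathrm{CQ}_r$.

Finally, suppose that $x$ belongs only to $S_1$. For $i\ge2$, choose $b_i$ with $\langle b_i,x\rangle\ne0$. The gradient of the corresponding product at $x$ is a nonzero multiple of $b_1$. Letting $b_1$ vary gives $L\subset S_1=T$ at $x$. □

Enlarging its members preserves an $r$-spanning family. Also, no family of subspaces of dimension at most $k$ is $(k+1)$-spanning. This gives the following.

**Corollary 3.1** *Let $1\le k<d$. If $r>k$, no finite number of branches of dimension at most $k$ is compatible with $\mathrm{CQ}_r$. If $r\le k$, then $\beta(d,k,r)$ is the least size of an $r$-spanning family of $k$-dimensional subspaces of $\mathbb R^d$.*

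**Example 3.1** (*Cardinality constraints*) Let $r<d$. A matrix of rank $r$ has $r$ independent columns, so the $\binom dr$ coordinate subspaces of dimension $r$ form an $r$-spanning family. None of them can be dropped, as the coordinate projections show. Their union, described as in Theorem 3.1(b), satisfies $\mathrm{CQ}_r$ and violates $\mathrm{CQ}_{r+1}$ at the origin.

## 4 On the Number of Branches Required by the Weakest Constraint Qualification

We first give an explicit feasible set with few branches. We then prove lower bounds for all parameters, and finally a sharper one for $k=r$. Throughout, $1\le r\le k<d$, and $\Theta$ is as in (1).

### 4.1 A Feasible Set with Few Branches

The following family and its Wronskian argument are known; see [9,10]. We include the short proof.

**Proposition 4.1** *Let $\gamma(t):=(1,t,\dots,t^{d-1})$ and $N:=\lfloor\Theta\rfloor+1$. The subspaces*

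$$
S_i:=\operatorname{span}\{\gamma(i),\gamma'(i),\dots,\gamma^{(k-1)}(i)\},\qquad i=1,\dots,N,
$$

*form an $r$-spanning family. Hence $\beta(d,k,r)\le\lfloor\Theta\rfloor+1$. If $2k\le d$, their union, described as in Theorem 3.1(b), satisfies $\mathrm{CQ}_r$ at every feasible point.*

*Proof* Identify $w\in\mathbb R^d$ with the polynomial $\langle w,\gamma(t)\rangle$. Then $S_i^\perp$ consists of the polynomials divisible by $(t-i)^k$.

Let $W$ have dimension $r$. The Wronskian of a basis of $W$ is a nonzero polynomial, determined by $W$ up to a constant factor. A basis with distinct degrees shows that its degree is at most

$$
\sum_{j=1}^r(d-j)-\binom r2=r(d-r).
$$

If $0\ne p\in W\cap S_i^\perp$, choose a basis containing $p$. The column $(p,p',\dots,p^{(r-1)})$ is divisible by $(t-i)^{k-r+1}$, and so is the Wronskian. This can happen for at most $\Theta$ values of $i$, which proves (4).

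If $2k\le d$, Hermite interpolation gives $S_i\cap S_j=\{0\}$ for $i\ne j$. The last assertion then follows from Theorem 3.1(b). □

### 4.2 Lower Bounds for Branches of Any Dimension

Guignard's CQ requires the dimensions of the branches to add up to at least $d$. The next result shows that each further objective costs another $d$.

**Proposition 4.2** *If $S_1,\dots,S_N$ is an $r$-spanning family of proper subspaces of $\mathbb R^d$, then $\sum_i\dim S_i\ge rd$.*

*Proof* Choose $\theta^1,\dots,\theta^N\in\mathbb R^r$ such that any $r$ or fewer of them are linearly independent. The conditions

$$
Y\theta^i\in S_i^\perp,\qquad i=1,\dots,N,
$$

are $\sum_i\dim S_i$ homogeneous linear equations in $Y\in\mathbb R^{d\times r}$. If this number is less than $rd$, there is a solution of some rank $\rho\ge1$.

The kernel of $Y$ has dimension $r-\rho<r$, so it contains at most $r-\rho$ of the vectors $\theta^i$. For each such index, add one nonzero vector of $S_i^\perp$ to the range of $Y$. The resulting span has dimension at most $r$ and meets every $S_i^\perp$ nontrivially. Enlarging it to dimension $r$ contradicts (4). □

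Since $rd/k\ge(1-r/k)\Theta$, this bound is close to optimal when $k$ is much larger than $r$. When $k$ is close to $r$, we use characteristic classes.

**Proposition 4.3** *If $k\le d-2$, then*

$$
\beta(d,k,r)>\frac{\lfloor r/2\rfloor\,\lfloor(d-r)/2\rfloor}{\lceil(k-r+1)/2\rceil}.
$$

*Proof* Let $a,b$ be as in Lemma 2.2, and set $j:=\lceil(k-r+1)/2\rceil$. The assumption on $k$ gives $j\le b$. Take an $r$-spanning family of $N$ subspaces of dimension $k$. By (4), the open sets

$$
U_i:=\{W\in G(r,d):W\cap S_i^\perp=\{0\}\}
$$

cover $G(r,d)$.

Over $U_i$, orthogonal projection embeds $\tau$ in the trivial bundle with fiber $S_i$. Its complement has rank $k-r<2j$ and is stably isomorphic to $\tau^\perp$. Hence $\bar p_j$ vanishes on $U_i$, and so lifts to $H^*(G(r,d),U_i;\mathbb Q)$. Since the $U_i$ cover $G(r,d)$, multiplying these lifts gives $\bar p_j^{\,N}=0$.

Suppose that $jN\le ab$. Fill a rectangle with $a$ rows and $b$ columns, row by row, in $N$ batches of $j$ boxes. Since $j\le b$, no batch has two boxes in the same column. By Pieri's rule [22], whose coefficients are nonnegative, the resulting diagram occurs with a positive coefficient in $\sigma_j^N$. Lemma 2.2 then gives $\bar p_j^{\,N}\ne0$, a contradiction. □

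**Theorem 4.1** *The estimates (1) hold for all $1\le r\le k<d$.*

*Proof* By Corollary 3.1 and Propositions 4.1 and 4.2, it remains to prove $\beta(d,k,r)\ge\Theta/6$. Since $k\le r(k-r+1)$ and $k<d$,

$$
\frac{\Theta}{rd/k}=\frac{k(d-r)}{d(k-r+1)}\le\min\{r,d-r\}.
$$

The same ratio is less than 1 when $k=d-1$. So Proposition 4.2 suffices unless $r\ge6$, $d-r\ge6$ and $k\le d-2$.

In that case, use $\lfloor m/2\rfloor\ge3m/7$, which holds for all integers $m\ge6$. Proposition 4.3 gives $\beta(d,k,r)>9\Theta/49>\Theta/6$. □

**Example 4.1** (*The complex count is not always the real one*) For $k\ge2$,

$$
\beta(2k,k,2)=\begin{cases}4,&k\text{ even},\\ 5,&k\text{ odd}.\end{cases}
$$

By (1), the value is 4 or 5. In suitable linear coordinates, four pairwise complementary subspaces $S_i^\perp$ are $\mathbb R^k\times\{0\}$, $\{0\}\times\mathbb R^k$, the graph of the identity, and the graph of a matrix $C$. The planes meeting the first three nontrivially are the planes $\mathbb Ru\times\mathbb Ru$ with $u\ne0$. Such a plane meets the fourth exactly when $u$ is an eigenvector of $C$.

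For even $k$, choose $C$ without real eigenvalues to obtain a 2-spanning family. For odd $k$, a real eigenvector always exists. By density of these configurations and compactness of $G(2,2k)$, no four subspaces are then 2-spanning.

### 4.3 Computation of the Leading Term for Branches of Least Dimension

For $k=r$, the failure of (4) means that $N$ determinants vanish at the same frame. Each determinant is odd in each vector of the frame, and this is the only property we use.

We keep the notation of Sect. 2. Let $R:=BP_*[[y_1,\dots,y_r]]$ and $J:=(y_1,\dots,y_r)$. Let $H\subset BP_*(X)$ be the $BP_*$-span of the classes $z_a$. By (3), each element of $H$ is annihilated by a power of $J$, so $H$ is an $R$-module.

For $I\subset\{1,\dots,r\}$, let $y_I\in R$ be the sum of the $y_i$, $i\in I$, under the group law $F$, with $y_\emptyset=0$. It represents the Euler class of $\bigotimes_{i\in I}\Lambda_i$. Set

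$$
\Pi:=\prod_{I\ne\emptyset}y_I.
$$

The next identity is a version of the factorization of $[2](t)$ used in Drinfeld's level structures [25]; compare [17,20].

**Lemma 4.1** *There is an $\varepsilon\in J$ such that $2$ and $-(c+\varepsilon)\Pi$ act identically on $H$.*

*Proof* We first show that $y_I-y_{I'}$ acts surjectively on $H$ when $I\ne I'$. Choose $i$ in exactly one of the two sets. Modulo the variables $y_l$ with $l\ne i$, the difference is $\pm y_i$. By (3),

$$
(y_I-y_{I'})z_{a+e_i}=\pm z_a+z',
$$

where $z'$ is a combination of classes $z_{a'}$ with $\sum_{l\ne i}a'_l<\sum_{l\ne i}a_l$. Induction on this sum shows that every $z_a$ is in the image.

Let $\mathfrak a\subset R$ be the annihilator of $H$. By surjectivity, $(y_I-y_{I'})\phi\in\mathfrak a$ implies $\phi\in\mathfrak a$. Also $[2](y_I)\in\mathfrak a$, because the tensor square of $\bigotimes_{i\in I}\Lambda_i$ is trivial.

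List the series $y_I$ as $\eta_1,\dots,\eta_{2^r}$. They lie in $J$, so successive division by $t-\eta_j$ is valid in $R[[t]]$. It gives

$$
[2](t)=\sum_{j=1}^{2^r}b_j\prod_{l<j}(t-\eta_l)+U(t)\prod_{l=1}^{2^r}(t-\eta_l), \tag{5}
$$

with $b_j\in R$ and $U\in R[[t]]$. Substitute $t=\eta_1,\eta_2,\dots$ in turn. The preceding paragraph shows inductively that every $b_j$ belongs to $\mathfrak a$.

Comparing coefficients of $t$ in (5) now gives $2\equiv-U(0)\Pi$ modulo $\mathfrak a$. Comparing coefficients of $t^{2^r}$ gives $U(0)\equiv c$ modulo $J$. □

Lemma 4.1 lets us exchange a factor 2 for $2^r-1$ additional degrees in the variables $y_i$. The multinomial coefficient that arises below contains only $O(r\log d)$ factors 2. This is the source of the logarithmic error term.

**Theorem 4.2** *Suppose that*

$$
1\le N\le rd-10\,r^3\,2^r\lceil\log_2d\rceil.
$$

*Let $\varphi_1,\dots,\varphi_N$ be continuous real functions on the product $(\mathbb S^{d-1})^r$ of unit spheres, each odd in each of its $r$ arguments. Then they all vanish at some orthonormal frame $(w_1,\dots,w_r)$.*

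*Proof* **Step 1: parameters.** Set $\ell:=\lceil\log_2d\rceil$ and $M:=r2^r\ell$. Choose an integer $s$ with $2rM\le2^s<4rM$. Let $q$ be the largest multiple of $2^s$ such that $2(q+M)\le d$. Then

$$
2q>d-2M-2^{s+1}>d-10rM.
$$

Thus $2rq>N$, and in particular $q>0$.

Write $\alpha(m)$ for the number of ones in the binary expansion of $m$. The exponent of 2 in $m!$ is $m-\alpha(m)$. Hence its exponent in $(rq)!/(q!)^r$ is

$$
\nu:=r\alpha(q)-\alpha(rq)\le r\ell-1.
$$

Since $\binom r2\le2^r-1$, we have

$$
D:=(2^r-1)\nu+\binom r2\le(2^r-1)r\ell<M. \tag{6}
$$

**Step 2: the obstruction.** Suppose that the conclusion fails. Restrict the functions to the unit spheres of $\mathbb R^{2(q+M)}\subset\mathbb R^d$, and append zero functions until there are $2rq$ of them.

Taken in pairs, these functions define a section of $rq$ copies of $\Lambda_1\otimes\dots\otimes\Lambda_r$ over $P_{(q+M)\mathbf 1}$. For $i<j$, the inner product $\langle w_i,w_j\rangle$ defines a section of $\Lambda_i\otimes\Lambda_j$. All these sections together have no common zero, so the Euler class of the direct sum vanishes.

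Set $\xi:=y_{\{1,\dots,r\}}$ and $\Delta:=\prod_{i<j}y_{\{i,j\}}$. Capping the Euler class with the fundamental class and mapping to $X$ gives

$$
\Delta\,\xi^{rq}\,z_{(q+M)\mathbf 1}=0. \tag{7}
$$

We will show that this is impossible.

**Step 3: isolating one multinomial coefficient.** Write $\xi=y_1+\dots+y_r+\eta$ with $\eta\in J^2$. Then

$$
\xi^{rq}=\sum_{|a|+j=rq}\frac{(rq)!}{a_1!\cdots a_r!\,j!}\;y^a\eta^j. \tag{8}
$$

Consider a term that does not annihilate $z_{(q+M)\mathbf 1}$, and set $t_i:=a_i-q$. By (3), $t_i\le M-1$ for all $i$, and $|a|+2j\le r(q+M-1)$. The latter inequality says that $j\le r(M-1)$. Since $\sum_it_i+j=0$, it follows that $|t_i|<2rM\le2^s$.

Recall that $q$ is a positive multiple of $2^s$. If $t_i\ge0$, then $\alpha(a_i)=\alpha(q)+\alpha(t_i)$. If $t_i<0$, then

$$
\alpha(a_i)=\alpha(q-2^s)+\alpha(2^s+t_i)\ge(\alpha(q)-1)+1=\alpha(q).
$$

The exponent of 2 in the coefficient of the term is $\sum_i\alpha(a_i)+\alpha(j)-\alpha(rq)$. Unless $a=q\mathbf 1$ and $j=0$, either $j$ or some $t_i$ is positive. In that case the exponent is at least $\nu+1$.

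Every term of (8) lies in $J^{rq}$. Therefore

$$
\xi^{rq}z_{(q+M)\mathbf 1}=2^\nu\big(\kappa\,z_{M\mathbf 1}+2z'\big), \tag{9}
$$

where $\kappa$ is an odd integer and $z'$ is a $BP_*$-combination of classes $z_a$ with $|a|\le rM$.

**Step 4: nonvanishing.** By Lemma 4.1, $2^\nu\Delta$ acts on $H$ as

$$
\Gamma:=(-1)^\nu(c+\varepsilon)^\nu\,\Pi^\nu\Delta\in J^D.
$$

The part of $\Gamma$ of degree $D$ in $y$ is $(-c)^\nu Q$, where

$$
Q:=\prod_{I\ne\emptyset}\Big(\sum_{i\in I}y_i\Big)^\nu\ \prod_{i<j}(y_i+y_j)\in\mathbb Z[y_1,\dots,y_r].
$$

Modulo 2, this is a product of nonzero linear forms. So some monomial $y^\delta$ has an odd coefficient $\kappa'$ in $Q$. By (6), $\delta\le(M-1)\mathbf 1$, and we may define

$$
\Gamma':=y^{(M-1)\mathbf 1-\delta}\,\Gamma\in J^{r(M-1)}.
$$

Every monomial of degree at least $r(M-1)$, other than $y^{(M-1)\mathbf 1}$, has an exponent at least $M$ and so annihilates $z_{M\mathbf 1}$. Hence

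$$
\Gamma'z_{M\mathbf 1}=\kappa'(-c)^\nu z_{\mathbf 1}.
$$

Moreover, $\Gamma'z'$ is a combination of classes $z_a$ with $|a|\le r$. It is therefore a multiple of $z_{\mathbf 1}$, and $2\Gamma'z'=0$.

Multiply (7) by $y^{(M-1)\mathbf 1-\delta}$ and use (9). Since $2z_{\mathbf 1}=0$, we obtain

$$
0=\kappa\kappa'(-c)^\nu z_{\mathbf 1}=c^\nu z_{\mathbf 1}.
$$

This contradicts Lemma 2.3. □

**Theorem 4.3** *The estimates (2) hold for all $1\le r<d$.*

*Proof* The upper bound is Proposition 4.1. For the lower bound, take $N$ as in Theorem 4.2; if there is no such $N$, there is nothing to prove. Let $S_1,\dots,S_N$ be $r$-dimensional subspaces of $\mathbb R^d$, and let the columns of $B_i\in\mathbb R^{d\times r}$ be a basis of $S_i$. The functions

$$
\varphi_i(w_1,\dots,w_r):=\det\big(B_i^T[w_1\ \cdots\ w_r]\big)
$$

are odd in each argument, so they vanish at a common orthonormal frame. Its span meets every $S_i^\perp$ nontrivially. Thus (4) fails, and Corollary 3.1 completes the proof. □

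In terms of optimality conditions, the lower bounds read as follows.

**Corollary 4.1** *Suppose that $\Omega$ is covered at $\bar x$ by $N$ branches of dimension at most $k$, where $1\le r\le k<d=\dim\operatorname{span}L$. Assume that either*

(a) *$N<\max\{\Theta/6,\ rd/k\}$, or*

(b) *$k=r$ and $N\le rd-10r^32^r\lceil\log_2d\rceil$.*

*Then there is a $C^1$ mapping $f$ with $r$ components for which $\bar x$ is a local weak Pareto point and not a weak KKT point.*

*Proof* By Theorems 4.1 and 4.3, $N<\beta(d,k,r)$. Hence $\mathrm{CQ}_r$ fails, and Lemma 2.1 applies. □

**Remark 4.1** For $k=r$, the sets $U_i$ in the proof of Proposition 4.3 are affine charts. A nonzero product of $m$ cohomology classes of positive degree therefore gives $\beta(d,r,r)>m$. Such products are studied in [11–13].

In mod 2 cohomology they always have $m<r(d-r)/2+d$. Indeed, after an injective pullback to the flag manifold, the first Stiefel–Whitney class of $\tau$ is a sum of classes whose $d$th powers vanish. Its $2^\ell$th power is thus zero, where $\ell=\lceil\log_2 d\rceil$ and $2^\ell<2d$. The other generators of the cohomology ring have degree at least two, and $\dim G(r,d)=r(d-r)$.

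**Remark 4.2** Theorem 4.2 applies to arbitrary alternating $r$-linear forms. Thus any $N$ hyperplane sections of the real Grassmannian in its Plücker embedding have a common real point, for $N$ as in that theorem.

It also shows that the Lusternik–Schnirelmann category of $G(r,d)$ is $r(d-r)-O(\log d)$ for fixed $r$. Given a cover by $N$ open sets contractible in $G(r,d)$, a partition of unity yields $N$ sections of $\det\tau$ without a common zero. These are functions on orthonormal frames, odd in each vector. By Tietze's theorem and averaging, they extend to $(\mathbb S^{d-1})^r$ with the same symmetry, so Theorem 4.2 bounds $N$ from below. The dimension of $G(r,d)$ gives the upper bound.

## 5 Conclusions

The weakest CQ of Haeser and Ramos can hold on a union of smooth branches that are thinner than the linearized cone, but only if there are many of them. We determined the necessary number within an absolute constant factor for all $1\le r\le k<d$. For $k=r$ and fixed $r$, we determined it up to an additive term of order $\log d$. The lower bounds hold for every $C^1$ description of the feasible set, and the upper bounds are attained with polynomial equations.

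Two questions remain open. We have not determined the leading constant as $d\to\infty$ for fixed $k>r\ge2$. Also, the error term in (2) grows exponentially with $r$, so when $r$ is comparable to $d$ we obtain only the order of magnitude given by (1). Example 4.1 shows that an exact formula would have to depend on arithmetic properties of the dimensions.
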